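# The Sharp Constant for Comparator-Uniform Dynamic Regret at Finite Variance, with Bounds for Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent high-probability bound for online convex optimization with noisy gradients covers all comparator paths on one event, at the rate known for a single fixed path. We show that this uniformity has a cost in the leading constant. We consider adaptively chosen $G$-Lipschitz losses on a centrally symmetric domain of diameter $D$, with gradient-only feedback of fixed noise scale $\sigma$. The path complexity $A$ satisfies $\log(4/\delta)\ll A\ll T$, where $\delta\le1/2$ is the failure probability. At finite variance, the minimax regret against a fixed path is asymptotic to $\sqrt{G^2+\sigma^2}\,D\sqrt{TA}$. Against all paths at once it is asymptotic to
$$\big(\sigma+\sqrt{G^2+\sigma^2}\big)D\sqrt{TA}.$$
The lower bound uses an environment whose feedback is exactly a sequence of fair coin flips, while its accumulated noise moves opposite to its accumulated feedback. For noise with only a $p$-th moment, $1<p<2$, we determine the uniform constant within a factor $2\sqrt2$. It tends to $1/2$ as $p\downarrow1$ and to $2$ as $p\uparrow2$, whereas the fixed-path constant never exceeds $1$.

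## 1 Introduction

Dynamic regret compares an online learner with a moving sequence of decisions (Zinkevich, 2003). The most informative comparator is usually the best path in hindsight. When gradients are noisy and losses react to the past, that path depends on the noise, so a guarantee for each fixed path does not cover it.

Anonymous (2026) supplies the missing guarantee. Suppose the noise has conditional $p$-th moment at most $\sigma^p$, and put $q=(p-1)/p$ and $h=\log(4/\delta)$. Their algorithm ensures, with probability $1-\delta$, that every path $u$ satisfies
$$R_T(u)\le146\,GD\sqrt{T(A_T+h)}+160\,\sigma DT^{1/p}(A_T+h)^q,\tag{1}$$
where $A_T=1+P_T/D$ and $P_T$ is the length of the path. The exponents of $T$ and $A_T$ are optimal even for a fixed path (Aggarwal, 2026; Anonymous, 2026).

Two questions are left. (i) *Does uniformity cost anything?* The proof of (1) pays for a second descent sequence, run on the noise. The accompanying lower bounds use fixed comparators and cannot show whether this payment is needed. (ii) *How far can (1) be lowered?* Its constants exceed those of the lower bounds by more than four orders of magnitude.

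There is a reason to expect the second payment to be wasteful. Write the feedback as $\widehat g_t=g_t+\xi_t$, so that $\sum g_t=\sum\widehat g_t-\sum\xi_t$. The analysis bounds the last two sums separately. This is tight only if they are almost perfectly negatively correlated, yet in each round the feedback is positively correlated with its noise. We construct an environment in which the long-run negative correlation holds nonetheless, and whose feedback gives the learner nothing to exploit.

**Table 1:** Bounds on the coefficient of $D\sqrt{TA}$ for $p=2$, small $\delta$ and $h\ll A\ll T$. Our upper bounds need Assumption 1.

| Reference | Criterion | Lower | Upper |
|---|---|---|---|
| Gokcesu & Kozat (2019) | noiseless | $G/(2\sqrt2)$ | $\sqrt2\,G$ |
| Aggarwal (2026) | fixed path, in expectation | $\Omega(G+\sigma)$ | $3(G+\sigma)$ |
| Anonymous (2026) | uniform | $(G+\sigma)/160$ | $146G+160\sigma$ |
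| This paper | fixed path | $\sqrt{G^2+\sigma^2}$ | the same |
| This paper | uniform | $\sigma+\sqrt{G^2+\sigma^2}$ | the same |

Our contributions concern adaptive losses and fixed scales $(G,\sigma,p)$. The first two hold on centrally symmetric domains when $h\ll A\ll T$.

- We determine both minimax constants at $p=2$. Uniformity adds exactly $\sigma D\sqrt{TA}$ to leading order. The pair $(146,160)$ in (1) can be lowered asymptotically to $(1,2)$, and no pair valid for all scales has a smaller entry.
- For $p<2$ we bound the uniform constant within a factor $2\sqrt2$ and find its limits at both ends of the range. The two criteria remain separated under infinite variance when $p$ is close to $2$.
- The same construction gives the sharp constant for expected static regret on a Euclidean ball of dimension at least two, at $p=2$.

## 2 Related work

### 2.1 Dynamic regret and exact constants

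Zhang et al. (2018) established the noiseless order $GD\sqrt{TA}$ by aggregating a grid of step sizes. The noiseless bounds of Gokcesu & Kozat (2019) differ by a factor of four for large $A$. For static noiseless regret on a ball, the exact value is due to Abernethy et al. (2008). The dynamic lower bounds in Table 1 let the comparator switch at predetermined times. We instead use the alternating extrema of a random walk. That calculation is a discrete form of known facts about Brownian motion (Neveu & Pitman, 1989; Łochowski & Miłoś, 2013).

### 2.2 Heavy tails and comparator uniformity

Liu (2026) obtained optimal expected static regret under heavy tails. Aggarwal (2026) found the minimax expected dynamic regret against fixed paths up to numerical constants. The auxiliary sequence behind (1) goes back to Nemirovski et al. (2009). Our upper bounds retune this device and the bias-compensated aggregation of Anonymous (2026), which builds on the multi-rate Prod rule of Gaillard et al. (2014). The main new ingredient is the lower bound.

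### 2.3 Signals hidden in noise

In the insider-trading model of Kyle (1985), an informed trader adds a drift to the order flow while leaving that flow unpredictable to the market. Our environment follows the same principle. It restores the law of its hidden state by a quantile map, an idea from posterior matching (Shayevitz & Feder, 2011). Here the drift must also obey a hard bound, and it must reverse the accumulated noise. Our fixed-path lower bound uses the exponential mechanism of McSherry & Talwar (2007).

## 3 Setting: two criteria for dynamic regret

### 3.1 Notation

The decision set $\mathcal X\subset\mathbb R^d$ is compact and convex, with Euclidean diameter $D>0$ and projection $\Pi$. Radial clipping at radius $\tau$ is denoted by $C_\tau$. For a path $u$ in $\mathcal X$, let
$$P_n=\sum_{t=2}^n\|u_t-u_{t-1}\|,\qquad A_n=1+\frac{P_n}D,\qquad R_n(u)=\sum_{t=1}^n[f_t(x_t)-f_t(u_t)].$$
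Let $\mathcal U_n(A)$ be the set of paths with $A_n\le A$. Throughout,
$$q=\frac{p-1}p,\qquad h=\log\frac4\delta,\qquad L=\sqrt{G^2+\sigma^2},\qquad\Gamma=L+\sigma.$$

### 3.2 Protocol and minimax values

We use the protocol of Anonymous (2026). The learner chooses $x_t$ from an independent seed and the past feedback $\widehat g_1,\dots,\widehat g_{t-1}$. It sees no loss values. The environment may use private randomness and the entire past, which are recorded in a filtration $(\mathcal F_t)$.

Let $V^{\rm uni}(T,A,\delta)$ be the infimum of all $B$ for which some learner ensures, in every environment,
$$\mathbb P\big(\forall u\in\mathcal U_T(A):R_T(u)\le B\big)\ge1-\delta.$$
Define $V^{\rm fix}$ in the same way, with the quantifier over deterministic paths $u$ outside the probability. We study these values along any sequence with $(G,\sigma,p)$ fixed and
$$A\to\infty,\qquad A/T\to0,\qquad\delta\le1/2,\qquad h/A\to0.\tag{2}$$

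### 3.3 Assumptions

**Assumption 1 (Domain).** $\mathcal X$ lies in a closed ball of radius $D/2$.

**Assumption 2 (Losses).** Each $f_t$ is convex and $G$-Lipschitz, and $g_t$ is a subgradient at $x_t$ with $\|g_t\|\le G$. All of $x_t,f_t,g_t$ are $\mathcal F_{t-1}$-measurable.

**Assumption 3 (Noise).** The feedback $\widehat g_t=g_t+\xi_t$ is $\mathcal F_t$-measurable, with $\mathbb E_{t-1}\xi_t=0$ and $\mathbb E_{t-1}\|\xi_t\|^p\le\sigma^p$. The learner knows $G>0$, $\sigma\ge0$ and $p\in(1,2]$. If $p<2$, then $\sigma>0$.

Assumption 1 holds for every centrally symmetric set and is used only in the upper bounds. The noiseless problem is included as $p=2$, $\sigma=0$.

## 4 Construction: fair-coin feedback with amplified gradients

### 4.1 The environment

Put $c=\sigma\Gamma$. The construction rests on two identities:
$$G^2+c=L\Gamma,\qquad G^2+2c=\Gamma^2.\tag{3}$$
Fix $b>0$ with $b\ge c/G$. Let $F(z)=1/(1+e^{-z/b})$ be the logistic distribution function, and set
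$$m(z)=-c\,\frac{F''(z)}{F'(z)}=\frac cb\tanh\frac z{2b}\in[-G,G].$$
The environment draws a hidden state $Z_0\sim F$. In round $t$ it takes three steps, using fresh randomness.

1. Draw $g_t\in\{-G,G\}$ with mean $m(Z_{t-1})$, and use the linear loss with slope $g_t$.
2. Draw $Y_t\in\{-1,1\}$ with mean $g_t/L$, and return $\widehat g_t=LY_t$.
3. Set $\widetilde Z_t=Z_{t-1}+g_t-\Gamma Y_t$ and $Z_t=F^{-1}(F_{Y_t}(\widetilde Z_t))$.

Here $F_y$ is the distribution function of $\widetilde Z_1$ given $Y_1=y$.

Let $\mathcal F_{t-1}$ be generated by the learner's seed, $Z_0$, $g_{1:t}$ and $Y_{1:t-1}$. The noise then has conditional mean zero and conditional variance $L^2-G^2=\sigma^2$. The environment is therefore admissible.

### 4.2 What the learner sees

**Lemma 1 (Hidden amplification).** *The signs $Y_t$ are independent and fair. Each $Z_t$ has law $F$ and is independent of $Y_{1:t}$. Moreover,*
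$$g_t=\Gamma Y_t+Z_t-Z_{t-1}-\Delta_t,\qquad\mathbb E|\Delta_t|\le\frac{\Gamma^3}{2b^2},\tag{4}$$
*where $\Delta_t=Z_t-\widetilde Z_t$.*

The state terms telescope, and the correction is small for large $b$. The learner thus observes a random walk with step $L$, while the true gradients track the same walk with step $L+\sigma$.

## 5 Main results: from hidden amplification to sharp constants

Assumptions 1–3 are in force. Appendix A contains two tools, Appendix B proves the upper bounds, and Appendix C proves the lower bounds.

### 5.1 Finite variance

**Theorem 1 (Exact cost of uniformity).** *For $p=2$, in regime (2),*
$$V^{\rm uni}=(1+o(1))\,\Gamma D\sqrt{TA},\qquad V^{\rm fix}=(1+o(1))\,LD\sqrt{TA}.$$

The ratio tends to $1+\sigma/L$, which approaches $2$ when noise dominates. In the uniform lower bound the comparator is a function of the feedback alone.

**Corollary 1 (Static regret).** *Let $p=2$, and let $\mathcal X$ be a ball in dimension $d\ge2$. As $T\to\infty$, the minimax value of $\mathbb E\max_{u\in\mathcal X}R_T(u)$ over constant comparators is $(1+o(1))\Gamma D\sqrt T/2$. In contrast, gradient descent ensures $\max_{u\in\mathcal X}\mathbb ER_T(u)\le LD\sqrt T/2$.*

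### 5.2 Infinite variance

Define
$$\kappa_p=\min\Big\{4^q,\ 2q+\tfrac{1+q}2\,q^{-2(p-1)}\Big\}.$$

**Theorem 2 (Heavy tails).** *There is an absolute constant $C_0$ such that, for $1<p<2$ and in regime (2),*
$$\max\Big\{2^{-1/p},\ 2-C_0(2-p)\log\frac e{2-p}\Big\}-o(1)\le\frac{V^{\rm uni}}{\sigma DT^{1/p}A^q}\le\kappa_p+o(1).$$
*In addition, $V^{\rm fix}\le(1+o(1))\,\sigma DT^{1/p}A^q$.*

The two uniform bounds differ by a factor of at most $2^{1+q}\le2\sqrt2$. Both tend to $1/2$ as $p\downarrow1$ and to $2$ as $p\uparrow2$.

Since $\Gamma\le G+2\sigma$ and $\kappa_p\le2$, the coefficients in (1) can be replaced by $1+o(1)$ and $2+o(1)$ in regime (2). Theorem 1 with $\sigma=0$ shows that the first cannot be reduced. Letting $G/\sigma$ be small shows the same for the second.

### 5.3 Unknown path length, confidence and horizon

Let $(K^{\rm uni},K^{\rm fix})$ equal $(\Gamma,L)$ if $p=2$, and $(\kappa_p\sigma,\sigma)$ otherwise.

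**Theorem 3 (Adaptive attainment).** *For each $\varepsilon>0$ there are a constant $C=C(\varepsilon,G,\sigma,p)$ and a learner, given $T$ but neither $A$ nor $\delta$, with the following properties for every $\delta\in(0,1)$.*

*(a) With probability at least $1-\delta$, all $A\in[Ch,T/C]$ and all $u\in\mathcal U_T(A)$ satisfy*
$$R_T(u)\le(K^{\rm uni}+\varepsilon)DT^{1/p}A^q.$$

*(b) For each deterministic path, the same statement holds with $K^{\rm fix}$, on an event that may depend on the path.*

*A learner with countably many experts and no horizon input satisfies (a) and (b) at all times $n$ simultaneously, with $n$ in place of $T$ and $h+\log\log(3n)$ in place of $h$.*

## 6 Conclusion

At finite variance and in regime (2), the cost of an optimally tuned auxiliary descent sequence is exactly the cost of choosing the comparator in hindsight. We have not determined the exact constant for a given $p<2$, or shown that the criteria separate for every such $p$. Sharp constants for $h\gtrsim A$, for oblivious losses, and for domains outside Assumption 1 are also not addressed.

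## A Auxiliary tools

By translation and scaling, we take $D=2$ in all proofs, with $\mathcal X$ inside the unit ball for the upper bounds. We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$.

**Lemma A.1 (Descent inside a ball).** *Let $z_1\in\mathcal X$ and $z_{t+1}=\Pi(z_t-\eta v_t)$, for $\eta>0$ and arbitrary vectors $v_t$. Every path satisfies*
$$\sum_{t\le n}\langle v_t,z_t-u_t\rangle\le\frac{2A_n}\eta+\frac\eta2\sum_{t\le n}\|v_t\|^2.$$

*Proof.* Nonexpansiveness of the projection gives
$$2\eta\langle v_t,z_t-u_t\rangle\le\|z_t-u_t\|^2-\|z_{t+1}-u_t\|^2+\eta^2\|v_t\|^2.$$
The differences of squared distances sum to
$$\big(\|z_1\|^2-2\langle z_1,u_1\rangle\big)+\big(2\langle z_{n+1},u_n\rangle-\|z_{n+1}\|^2\big)+2\sum_{t=2}^n\langle z_t,u_{t-1}-u_t\rangle.$$
This is at most $3+1+2P_n=4A_n$. ∎

For integers $1\le A\le T$, let $\mathcal S_{T,A}$ be the set of sequences in $\{-1,1\}^T$ with at most $A-1$ sign changes.

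**Lemma A.2 (Following a random walk in hindsight).** *Let $Y_t$ be independent fair signs, and let $\ell=T/A$. With probability at least $1-5A^{-1/2}$,*
$$M:=\max_{s\in\mathcal S_{T,A}}\sum_ts_tY_t\ge\sqrt{TA}\,\big(2-5A^{-1/4}-4\ell^{-1/2}\big).$$

*Proof.* Let $k=\lfloor(1-A^{-1/4})\sqrt\ell\rfloor-1$. If $k<1$, the claimed bound is negative while $M\ge0$. Assume $k\ge1$.

Keep an orientation $o_t$, initially $1$, and a counter $\Lambda$, initially $0$. In round $t$, replace $\Lambda$ by $(\Lambda-o_tY_t)_+$. When it reaches $k$, a phase ends and the counter is reset to $0$. Reverse the orientation after each of the first $A-1$ phases.

Let $N_t$ count completed phases. The process
$$Q_t=\Lambda_t(\Lambda_t+1)+k(k+1)N_t-t$$
has conditionally equiprobable increments $\pm(2\Lambda_{t-1}+1)$. Hence $\mathbb EQ_T^2\le4k^2T\le4T^2/A$. If $N_T<A$, then $Q_T<Ak(k+1)-T\le-TA^{-1/4}$. By Chebyshev's inequality this has probability at most $4A^{-1/2}$.

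Suppose $N_T\ge A$. The *descent* of a phase consists of its rounds after the counter's last visit to zero before reaching $k$. On a descent, $o_tY_t$ sums to $-k$. Put $s_t=-o_t$ on the first $A-1$ descents and $s_t=o_t$ elsewhere. This sequence changes sign only where one of those descents begins, so it lies in $\mathcal S_{T,A}$. Also,
$$\sum_ts_tY_t=2k(A-1)+\sum_to_tY_t.$$
The last sum is a martingale with variance $T$, so it is at least $-A^{1/4}\sqrt T$ with probability at least $1-A^{-1/2}$. Substituting $(1-A^{-1/4})\sqrt\ell-2\le k\le\sqrt\ell$ finishes the proof. ∎

## B Proofs of the upper bounds

Constants in this appendix may depend on $(\varepsilon,G,\sigma,p)$. An expert with parameters $(\eta,\tau,\beta)$ starts in $\mathcal X$ and uses the shared feedback:
$$v_t=C_\tau(\widehat g_t),\qquad z_{t+1}=\Pi\big(z_t-\eta(v_t+\beta z_t)\big).$$

**Lemma B.1 (One time scale).** *Fix $\varepsilon>0$ and either criterion, with its constant $K$. There are $\ell_0\ge1$, $C$ and $a,a'\ge0$, with $a+a'\le2K+\varepsilon$, such that the following holds. For each $\ell\ge\ell_0$, some expert satisfies, for every $\delta$ and with probability at least $1-\delta$,*
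$$\sum_{t\le n}\langle g_t,z_t-u_t\rangle\le aA_n\ell^{1/p}+a'n\ell^{-q}+C\ell^{1/p}\log(1/\delta)\quad\text{for all }n.$$
*The event covers all paths under the uniform criterion, and any one deterministic path under the fixed criterion.*

*Proof.* Put $e_t=\mathbb E_{t-1}v_t-v_t$ and
$$\phi_t=\|g_t-\mathbb E_{t-1}v_t\|\le\mathbb E_{t-1}(\|\widehat g_t\|-\tau)_+.$$
In the unit ball, $\|z-u\|\le\frac12(1+\|z-u\|^2)\le1+\langle z,z-u\rangle$. Therefore
$$\langle g_t-\mathbb E_{t-1}v_t,z_t-u_t\rangle\le\beta+\beta\langle z_t,z_t-u_t\rangle+2(\phi_t-\beta)_+.$$
Introduce the predictable auxiliary sequence $y_1=z_1$, $y_{t+1}=\Pi(y_t-\eta'e_t)$. Applying Lemma A.1 to both sequences gives
$$\sum_{t\le n}\langle g_t,z_t-u_t\rangle\le\Big(\frac2\eta+\frac2{\eta'}\Big)A_n+\sum_{t\le n}X_t,\tag{5}$$
where
$$X_t=\frac\eta2\|v_t+\beta z_t\|^2+\frac{\eta'}2\|e_t\|^2+\langle e_t,z_t-y_t\rangle+\beta+2(\phi_t-\beta)_+.$$
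The variable $X_t$ does not involve $u$. For a deterministic path we instead take $y_t=u_t$ and omit both terms containing $\eta'$. We now bound the coefficient of $A_n$ and the conditional mean of $X_t$ as $\ell\to\infty$.

*Case 1: $p=2$.* For a small $\theta>0$, take
$$\beta=0,\qquad\tau=\frac{\sqrt\ell}\theta,\qquad\eta=\frac2{L\sqrt\ell},\qquad\eta'=\frac2{(\sigma+\theta)\sqrt\ell}.$$
Then $\mathbb E_{t-1}\|v_t\|^2\le L^2$ and $\phi_t\le L^2/\tau$. Since clipping is nonexpansive,
$$\mathbb E_{t-1}\|e_t\|^2\le\mathbb E_{t-1}\|v_t-C_\tau(g_t)\|^2\le\sigma^2.$$
The coefficient of $A_n$ is at most $(K+\theta)\sqrt\ell$, and $\mathbb E_{t-1}X_t\le(K+2\theta L^2)/\sqrt\ell$.

*Case 2: $p<2$, with constants $\sigma$ and $4^q\sigma$.* Let $k=1$ for the fixed criterion and $k=2$ for the uniform one. Take
$$\beta=0,\qquad\tau=2q\sigma(\ell/k^2)^{1/p},\qquad\eta=\eta'=\frac2{k\tau}.$$
The coefficient of $A_n$ is $k^2\tau=2q\sigma k^{2q}\ell^{1/p}$. Since $\mathbb E_{t-1}\|e_t\|^2\le\mathbb E_{t-1}\|v_t\|^2$,
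$$\mathbb E_{t-1}X_t\le\mathbb E_{t-1}\omega(\|\widehat g_t\|),\qquad\omega(s)=\frac{\min\{s,\tau\}^2}\tau+2(s-\tau)_+.$$
The ratio $\omega(s)/s^p$ is largest at $s=\tau/(2q)$, where it equals $\frac2p(2q/\tau)^{p-1}$. Also $0\le\omega'(s)\le2s/\tau$, so $\omega(G+s)\le\omega(s)+(2Gs+G^2)/\tau$. Because $1/\tau=o(\ell^{-q})$,
$$\mathbb E_{t-1}X_t\le\big(\tfrac2p\sigma k^{2q}+o(1)\big)\ell^{-q}.$$
The two leading coefficients add to $2\sigma k^{2q}$.

*Case 3: $p<2$, with the second entry of $\kappa_p$.* Take
$$\tau=q^2\sigma\ell^{1/p}>G,\qquad\eta=\eta'=q/\tau,\qquad\beta=\sigma^p(\tau-G)^{1-p}.$$
Then $\phi_t\le\beta$. Since $\|v_t\|\le G+\min\{\|\xi_t\|,\tau\}$, both squared norms in $X_t$ have conditional mean at most $\sigma^p\tau^{2-p}+O(1)$. The coefficient of $A_n$ is $4q\sigma\ell^{1/p}$, and
$$\mathbb E_{t-1}X_t\le(1+q+o(1))\,q^{-2(p-1)}\sigma\ell^{-q}.$$

*Concentration.* In every case $\tau\asymp\ell^{1/p}$, $\eta,\eta'=O(1/\tau)$, and $\mathbb E_{t-1}\|v_t\|\le G+\sigma$. Hence $|X_t|\le C(1+\|v_t\|)$. The centred variable $\overline X_t=X_t-\mathbb E_{t-1}X_t$ is therefore bounded by $C\tau$ and has conditional variance at most $C\tau^{2-p}$.

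Take $\lambda=\theta'\ell^{-1/p}$ with $\theta'$ small. Since $e^s\le1+s+s^2$ for $|s|\le1$, the process $\exp(\lambda\sum_{t\le n}\overline X_t-C\lambda^2\tau^{2-p}n)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta$,
$$\sum_{t\le n}\overline X_t\le C\theta'n\ell^{-q}+\frac{\ell^{1/p}}{\theta'}\log(1/\delta)\quad\text{for all }n.$$
Insert this into (5). Choose $\theta$ small, then $\theta'$ small, and then $\ell_0$ large. ∎

We aggregate with the offset rule of Anonymous (2026), but give the aggregation its own clipping thresholds. Making these larger than the experts' thresholds removes the offset from the leading constant.

**Lemma B.2 (Aggregation).** *Take countably many experts $z_{t,i}$, a positive prior $\pi$, and thresholds $\bar\tau_i\ge H:=G+\sigma$. Some learner satisfies, for every $\delta$ and with probability at least $1-2\delta$,*
$$\sum_{t\le n}\langle g_t,x_t-z_{t,i}\rangle\le8H^p\bar\tau_i^{1-p}n+16\bar\tau_i\log\frac1{\delta\pi_i}\quad\text{for all }n,i.$$

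*Proof.* Set $\lambda_i=1/(8\bar\tau_i)$, $b_i=2H^p\bar\tau_i^{1-p}$ and $w_{1,i}=\pi_i$. Play and update according to
$$x_t=\frac{\sum_i\lambda_iw_{t,i}z_{t,i}}{\sum_i\lambda_iw_{t,i}},\qquad\zeta_{t,i}=\lambda_i\big(\langle C_{\bar\tau_i}(\widehat g_t),x_t-z_{t,i}\rangle-b_i\big),\qquad w_{t+1,i}=w_{t,i}(1+\zeta_{t,i}).$$
Since $b_i\le2\bar\tau_i$, we have $|\zeta_{t,i}|\le1/2$. The weights are thus positive and the sums converge.

Write $r_{t,i}=\langle g_t,x_t-z_{t,i}\rangle$. The clipped feedback has bias at most $H^p\bar\tau_i^{1-p}$ and second moment at most $H^p\bar\tau_i^{2-p}$. It follows that
$$\lambda_i(r_{t,i}-2b_i)\le\mathbb E_{t-1}\zeta_{t,i}\le\lambda_ir_{t,i},\qquad\mathbb E_{t-1}\zeta_{t,i}^2\le\lambda_i^2(4\bar\tau_ib_i+2b_i^2)\le\lambda_ib_i.$$
The choice of $x_t$ gives $\sum_i\lambda_iw_{t,i}r_{t,i}=0$, so $\sum_iw_{t,i}$ is a supermartingale. As $(1+\zeta)^{-1}\le1-\zeta+2\zeta^2$ for $|\zeta|\le1/2$, each process
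$$\frac{\pi_i}{w_{n+1,i}}\exp\Big(\lambda_i\sum_{t\le n}(r_{t,i}-4b_i)\Big)$$
is also a supermartingale. With probability at least $1-2\delta$, the total weight stays below $1/\delta$ and, for every $i$, the last process stays below $1/(\delta\pi_i)$. On that event, $\lambda_i\sum_{t\le n}(r_{t,i}-4b_i)\le2\log(1/(\delta\pi_i))$. ∎

*Proof of Theorem 3.* Use the scales $\ell_j=\ell_0(1+\varepsilon)^j$, $j\ge0$, with one expert from Lemma B.1 for each scale and criterion. Give each the prior mass $\pi_j\propto(1+|j-j_0|)^{-2}$ and the threshold $\bar\tau_j=B\ell_j^{1/p}$. Choose $B\ge H$ so that $8H^pB^{1-p}\le\varepsilon$.

Apply Lemma B.2 with $\delta/3$, and Lemma B.1 with $\delta\pi_j/3$ to each expert of the relevant criterion. Given $n/A\ge\ell_0$, choose $j$ with $\ell_j\le n/A<(1+\varepsilon)\ell_j$. By convexity, each covered path in $\mathcal U_n(A)$ satisfies
$$R_n(u)\le n^{1/p}A^q\Big[(1+\varepsilon)(2K+2\varepsilon)+\frac CA\log\frac3{\delta\pi_j}\Big].$$

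If $T$ is known, we may assume $T\ge\ell_0$. Keep only the scales up to $T$, and let $j_0$ be the largest index. At $n=T$ we have $|j-j_0|=O(1+\log A)$, so the last term in brackets is at most $\varepsilon$ once $A/h$ is large enough.

If $T$ is unknown, take $j_0=0$. Then $\log(1/\pi_j)\le C+2\log\log(3n)$, and the same conclusion holds with the enlarged $h$. Rescaling $\varepsilon$ completes the proof. ∎

Theorem 3 implies the upper bounds in Theorems 1 and 2.

## C Proofs of the lower bounds

Choose coordinates in which a diameter of $\mathcal X$ has endpoints $(\pm1,0,\dots,0)$. Every point of $\mathcal X$ then has first coordinate in $[-1,1]$. For Theorems 1 and 2 we use losses depending only on that coordinate, so we may take $\mathcal X=[-1,1]$. We may also round $A$ down to an integer.

Since $\delta\le1/2$, it suffices to force the stated regret with probability greater than $1/2$. All $O_{\mathbb P}$ terms below come from second-moment bounds that are uniform over learners.

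*Proof of Lemma 1.* Consider one step from a state $Z\sim F$. Since $m$ is odd, $\mathbb Eg=0$ and $Y$ is fair. For $\gamma=\pm G$,
$$\mathbb P(Z\le z,\ g=\gamma)=\int_{-\infty}^z\frac12\Big(1+\frac{\gamma m(w)}{G^2}\Big)F'(w)\,dw=\frac12\Big[F(z)-\frac{c\gamma}{G^2}F'(z)\Big].$$
Consequently,
$$\mathbb P(Z+g\le z\mid Y=y)=\sum_{\gamma=\pm G}\frac{1+y\gamma/L}2\Big[F(z-\gamma)-\frac{c\gamma}{G^2}F'(z-\gamma)\Big].\tag{6}$$

We have $F'''=b^{-2}F'(1-6F+6F^2)$, so $\|F'''\|_{L^1}\le b^{-2}$. By Taylor's formula with integral remainder, the bracket in (6) equals
$$F-\gamma\Big(1+\frac c{G^2}\Big)F'+\Big(\frac{G^2}2+c\Big)F''$$
up to a function of $L^1$ norm at most $(G^3/6+cG/2)/b^2\le\Gamma^3/(4b^2)$.

The weights in (6) form a probability distribution under which $\gamma$ has mean $yG^2/L$. By (3), the averaged expansion is
$$F-y\Gamma F'+\tfrac12\Gamma^2F''.$$
This is also the expansion of $F(z-y\Gamma)$, whose remainder has $L^1$ norm at most $\Gamma^3/(6b^2)$. Translating by $y\Gamma$ gives
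$$\|F_y-F\|_{L^1}\le\frac{\Gamma^3}{2b^2}.$$

The function $F_y$ is continuous. Given $Y=y$, the new state $F^{-1}(F_y(\widetilde Z))$ therefore has law $F$. Its mean distance from $\widetilde Z$ is
$$\int_0^1|F^{-1}(w)-F_y^{-1}(w)|\,dw=\|F_y-F\|_{L^1}.$$

Finally, suppose $Z_{t-1}$ has law $F$ given $Y_{1:t-1}$. The calculation shows that, given $Y_{1:t-1}$, the sign $Y_t$ is fair and $Z_t\sim F$ is independent of it. Induction proves the distributional claims. The identity in (4) is step 3 rearranged. ∎

**Lemma C.1 (Gain of the hindsight comparator).** *Let $1\le A\le T$ be integers with $\ell=T/A\ge(\sigma/G)^3$. Run the construction with $b=\Gamma\ell^{1/3}$, and let $s^*$ attain $M$ in Lemma A.2. For $\alpha\in(0,1)$, with probability at least $1-\alpha-5A^{-1/2}$,*
$$\sum_ts_t^*g_t\ge2\Gamma\sqrt{TA}\Big(1-3A^{-1/4}-\frac{7+\log\ell}{\alpha\ell^{1/6}}\Big).$$

*Proof.* The condition on $\ell$ ensures $b\ge c/G$. For any $s\in\mathcal S_{T,A}$, summation by parts writes $\sum_ts_t(Z_t-Z_{t-1})$ as a linear combination of $Z_0,\dots,Z_T$. The absolute values of the coefficients are at most $2$ and sum to at most $2A$. Its absolute value is therefore at most
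$$2Ab\log\ell+2\sum_{t=0}^T(|Z_t|-b\log\ell)_+.$$
Since $\mathbb P(|Z_t|>z)\le2e^{-z/b}$, each positive part has mean at most $2b/\ell$. Adding the corrections in (4) gives
$$\mathbb E\max_{s\in\mathcal S_{T,A}}\Big|\sum_ts_t(g_t-\Gamma Y_t)\Big|\le Ab(2\log\ell+8)+\frac{T\Gamma^3}{2b^2}\le\Gamma\sqrt{TA}\,\frac{2\log\ell+9}{\ell^{1/6}}.$$
Apply Markov's inequality and Lemma A.2. ∎

*Proof of Theorem 1, uniform lower bound.* Use Lemma C.1 with $\alpha=\ell^{-1/12}$, and take $u=-s^*\in\mathcal U_T(A)$. The learner's loss is
$$\sum_tg_tx_t=L\sum_tY_tx_t-\sum_t\xi_tx_t.\tag{7}$$
By Lemma 1, the first sum on the right is a martingale in the learner's filtration. The second is a martingale in $(\mathcal F_t)$. Thus (7) has $L^2$ norm at most $\Gamma\sqrt T$. With probability tending to one,
$$R_T(u)=\sum_tg_tx_t+\sum_ts_t^*g_t\ge(2-o(1))\Gamma\sqrt{TA}.\qquad∎$$

*Proof of Theorem 1, fixed-path lower bound.* Put $a=G/L$. Define a joint law by drawing fair signs $Y_{1:T}$ and then drawing $s\in\mathcal S_{T,A}$ with probability proportional to $\exp(\frac a2\sum_ts_tY_t)$.

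We have $|\mathcal S_{T,A}|\le2(eT/A)^A$ and
$$\mathbb P\Big(\sum_ts_tY_t\le M-r\Big)\le|\mathcal S_{T,A}|e^{-ar/2}.$$
Take $r=(4A/a)\log(eT/A)=o(\sqrt{TA})$. Lemma A.2 then gives $\sum_ts_tY_t\ge(2-o(1))\sqrt{TA}$ with probability tending to one.

We now realize this law with $s$ drawn first. Flipping one $Y_t$ changes $\mathbb P(s\mid Y)$ by a factor of at most $e^{2a}$. Summing over the later signs shows that $\mu_t=\mathbb E[Y_t\mid s,Y_{1:t-1}]$ satisfies $|\mu_t|\le\tanh a\le G/L$. Given $s$, let the environment draw $g_t\in\{-G,G\}$ with mean $L\mu_t$. It then draws $Y_t$ with mean $g_t/L$ and returns $LY_t$. This environment is admissible for each $s$, and averaging over $s$ reproduces the joint law.

For $u=-s$,
$$R_T(u)=L\sum_ts_tY_t+L\sum_tY_tx_t-\sum_t\xi_t(x_t+s_t).$$
Under the averaged law, the second sum is a martingale in the learner's filtration. The third is a martingale in $(\mathcal F_t)$, since $s$ is $\mathcal F_0$-measurable. Both are $O_{\mathbb P}(\sqrt T)$. Hence $R_T(-s)\ge(2-o(1))L\sqrt{TA}$ with probability tending to one. For each learner, some fixed $s$ attains at least this average probability. ∎

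To reach $p<2$, we spread the steps of a finite-variance construction over rare random rounds.

**Lemma C.2 (Rare feedback).** *Suppose $N\to\infty$ and $N/T\to0$. Let $(\gamma_k,Y_k)_{k\le N}$ be a process in which the $Y_k$ are independent fair signs and $\mathbb E[Y_k\mid\gamma_{1:k},Y_{1:k-1}]=\gamma_k$. Put $\Sigma=\max_{s\in\mathcal S_{N,A}}\sum_ks_k\gamma_k$. For large $T$ there is an admissible environment in which, with probability tending to one,*
$$\max_{u\in\mathcal U_T(A)}R_T(u)\ge(1-o(1))\,\sigma(T/N)^{1/p}\big(\Sigma-O_{\mathbb P}(\sqrt N)\big).$$

*Proof.* Set
$$\rho=(1+N^{-1/4})\frac NT,\qquad J=\frac{\sigma\rho^{-1/p}}{1+\rho^q}.$$
Draw independent Bernoulli$(\rho)$ variables $B_t$, independently of the given process, and let $k(t)=1+\sum_{r<t}B_r$. While $k(t)\le N$, use
$$g_t=\rho J\gamma_{k(t)},\qquad\widehat g_t=JB_tY_{k(t)}.$$
Afterwards use zero losses and zero feedback.

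Let $\mathcal F_{t-1}$ record the seed, $B_{1:t-1}$, $\gamma_{1:k(t)}$ and $Y_{1:k(t)-1}$. The feedback is conditionally unbiased. The conditional $L^p$ norm of the noise is at most $J\rho^{1/p}+J\rho=\sigma$. Also $|g_t|\le\sigma\rho^q\le G$ for large $T$.

The feedback is a martingale difference sequence in the learner's filtration. Both it and the noise have second moment at most $\rho J^2$. Splitting the learner's loss as in (7) shows that it is $O_{\mathbb P}(J\sqrt N)$.

By Chebyshev's inequality, all $N$ stages finish by time $T$ with probability tending to one. Their lengths $W_k$ are independent geometric variables, independent of $(\gamma,Y)$, with $\mathbb E[\rho W_k]=1$ and $\operatorname{Var}(\rho W_k)\le1$. Let $s$ attain $\Sigma$, and take $u_t=-s_{\min\{k(t),N\}}$. When all stages finish, the negative of this path's loss is
$$J\sum_k\rho W_ks_k\gamma_k=J\big(\Sigma+O_{\mathbb P}(\sqrt N)\big).$$
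Finally, $J=(1-o(1))\sigma(T/N)^{1/p}$. ∎

*Proof of Theorem 2, lower bounds.* First take $\gamma_k=Y_k$ and $N=\lfloor2A(1-A^{-1/4})\rfloor$. The number of sign changes of $Y$ is Binomial$(N-1,1/2)$, so $\Sigma=N$ with probability tending to one. Lemma C.2 gives regret at least
$$(1-o(1))\,\sigma T^{1/p}(2A)^q=(2^{-1/p}-o(1))\,\sigma DT^{1/p}A^q.$$

Next fix an integer $r\ge1$ and take $N=rA$. Let $(\gamma_k,Y_k)$ be the slopes and signs of Section 4, run with parameters
$$G_0=r^{-1/3},\qquad\sigma_0=\sqrt{1-G_0^2}.$$
Then $L_0=1$, $\Gamma_0\ge2-r^{-2/3}$ and $r\ge(\sigma_0/G_0)^3$. Apply Lemma C.1 with horizon $N$ and $\alpha=1/4$, followed by Lemma C.2. With probability at least $3/4-o(1)$, the regret divided by $\sigma DT^{1/p}A^q$ is at least
$$\Gamma_0\Big(1-\frac{4(7+\log r)}{r^{1/6}}\Big)r^{-(2-p)/(2p)}-o(1).$$
For $r=\lceil(2-p)^{-6}\rceil$, the leading expression is at least $2-C_0(2-p)\log\frac e{2-p}$. ∎

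*Proof of Corollary 1.* Gradient descent from the centre with step $\eta=1/(L\sqrt T)$ satisfies
$$\mathbb E\max_u\sum_t\langle\widehat g_t,x_t-u\rangle\le\frac1{2\eta}+\frac{\eta L^2T}2=L\sqrt T.$$
This gives the bound for each fixed $u$. Maximizing the true regret over $u$ adds at most $\mathbb E\|\sum_t\xi_t\|\le\sigma\sqrt T$.

For the lower bound, use $k=\lfloor\sqrt T\rfloor$ blocks of length $k$, followed by zero losses. In each block run an independent copy of the construction with $b=\Gamma k^{1/3}$. Direct it along a unit vector orthogonal to the sum of the true gradients of all earlier blocks.

By Lemma 1, each scalar slope has mean zero and is independent of its block's direction and of the learner's information. The learner's expected loss is therefore zero. If $S_j$ is the sum of the slopes in block $j$, orthogonality gives
$$\mathbb E\max_uR_T(u)=\mathbb E\Big(\sum_{j\le k}S_j^2\Big)^{1/2}.$$
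By (4), $S_j$ is within $O(k^{1/3})$ in $L^1$ of $\Gamma$ times a sum of $k$ fair signs. The variables $S_j/\sqrt k$ are thus independent, identically distributed, and converge in law to $N(0,\Gamma^2)$. Apply the weak law to $\min\{S_j^2/k,B\}$ and then let $B\to\infty$. This gives $\sum_jS_j^2\ge(\Gamma^2-o(1))k^2$ with probability tending to one, so the expected regret is at least $(1-o(1))\Gamma\sqrt T$. ∎
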